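# A DIRECT PROOF OF THE RATE OF CONVERGENCE OF A MODIFIED BARRIER FUNCTION METHOD FOR DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jittorntrum and Osborne showed that their modified barrier function method has an error of exact order $r$, the barrier parameter, even without strict complementarity. The result concerns twice continuously differentiable problems, and iterates that stay near a solution where at least one constraint is active, the active gradients are linearly independent, and the strong second-order sufficiency condition holds. We replace their proof by contradiction with a short induction, in which the only property of the solution used is the nonsingularity of finitely many Jacobians.

## 1. Introduction

Jittorntrum and Osborne [7] study the mathematical programming problem (MPP)

$$\min_{x\in S} f(x),\qquad S=\{x\in\mathbb R^n;\ g_i(x)\ge 0,\ i=1,\dots,m\}. \tag{1.1}$$

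Its Lagrangian is $L(x,u)=f(x)-\sum_i u_ig_i(x)$. Let $x^*\in S$ and $u^*\ge0$ satisfy the Kuhn–Tucker conditions $\nabla_xL(x^*,u^*)=0$ and $u_i^*g_i(x^*)=0$, and put

$$I=\{i;\ g_i(x^*)=0\},\qquad I_1=\{i;\ u_i^*>0\}\subseteq I .$$

Throughout, $f$ and the $g_i$ are twice continuously differentiable near $x^*$, gradients are row vectors, and $\|\cdot\|$ is the maximum norm.

DEFINITION. *The point $x^*$ is a* regular local solution *if the $\nabla g_i(x^*)$, $i\in I$, are linearly independent and*

$$t^{\mathrm T}\nabla_x^2L(x^*,u^*)\,t>0\quad\text{whenever } t\ne0 \text{ and } \nabla g_i(x^*)t=0 \text{ for all } i\in I_1. \tag{1.2}$$

*It is* degenerate *if $I_1\neq I$.*

At a degenerate regular local solution, the classical logarithmic barrier method has an error of order $r^{1/2}$ (see [6], and [9] for later work). The remedy proposed by Osborne [8] and analysed in [7] is to weight the barrier terms. Given $u^{(0)}>0$, $r_1>0$ and $c>1$, put $r_k=r_1/c^{k-1}$. At step $k$, compute a local minimizer $x^{(k)}$ of $M(x,r_ku^{(k-1)})$, where

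$$M(x,s)=f(x)-\sum_{i=1}^m s_i\log g_i(x), \tag{1.3}$$

and set $u_i^{(k)}=r_ku_i^{(k-1)}/g_i(x^{(k)})$. Then all $u_i^{(k)}$ and $g_i(x^{(k)})$ are positive, and

$$\nabla_xL(x^{(k)},u^{(k)})=0, \tag{1.4a}$$

$$u_i^{(k)}g_i(x^{(k)})=r_ku_i^{(k-1)},\qquad i=1,\dots,m. \tag{1.4b}$$

The main theorem of [7], Theorem 3.1 there, says that $\|x^{(k)}-x^*\|$ eventually lies between two positive multiples of $r_k$. Its proof is the only one we know in the literature. It first bounds the multiplier error by the error in $x$, and then obtains a curvature estimate from an orthogonal decomposition of $x^{(k)}-x^*$. These give a quadratic inequality along a subsequence on which the upper bound is supposed to fail. That inequality is iterated backwards to the first step to reach a contradiction.

We need none of these steps. The following example shows the kind of inequality that replaces them.

EXAMPLE 1.1. Minimize $\tfrac12x^2$ subject to $x\ge0$. The classical method gives $x=r^{1/2}$. For the modified method, (1.4) gives $u^{(k)}=x^{(k)}$ and, for $k\ge2$, $(x^{(k)})^2=r_kx^{(k-1)}$. Thus $x^{(k)}/r_k$ is the geometric mean of $c$ and $x^{(k-1)}/r_{k-1}$, and so it is at most the larger of the two.

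In general, too, the ratio of the error to $r_k$ is at most the larger of a constant and its own previous value. The reason is that, by (1.4b), for any $K>0$ each constraint satisfies

$$\text{either}\quad g_i(x^{(k)})\le Kr_k\qquad\text{or}\qquad u_i^{(k)}<u_i^{(k-1)}/K. \tag{1.5}$$

At step $k$ we treat constraints of the first kind as equalities and the others as absent. The iterate then nearly solves a nonsingular system of equations satisfied by $(x^*,u^*)$, and a suitable choice of $K$ gives the required inequality.

The systems involved are well known. Their nonsingularity is the classical calculation of Fiacco and McCormick [3]. The device of counting each degenerate constraint as either active or inactive appears in Jittorntrum's sensitivity analysis [5], and in the analysis of Lagrangian barrier methods by Conn, Gould and Toint [1]. Lemma 2.1 below is an elementary relative of the error bounds of Hager and Gowda [4] and of Facchinei, Fischer and Kanzow [2], who also select constraints by a threshold. Those bounds are not used here. Our contribution is the use of (1.5) to reduce the rate theorem to a one-step induction.

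Sections 2 and 3 contain the whole proof under the hypotheses of [7]. They also cover inactive constraints, which Section 3 of [7] sets aside, and the lower bound when $I_1=\varnothing$, which its argument does not treat. The Appendix proves a fact taken as an assumption in [7], namely that a small $r_1$ keeps the iterates near the solution when the minimizations are local.

## 2. Properties of the Kuhn–Tucker equations

For each index set $J$ with $I_1\subseteq J\subseteq I$, define a map with values in $\mathbb R^{n+m}$ by

$$F_J(x,u)=\bigl(\nabla_xL(x,u);\ \ g_i(x),\ i\in J;\ \ u_i,\ i\notin J\bigr). \tag{2.1}$$

Write $z=(x,u)$ and $z^*=(x^*,u^*)$. Every $F_J$ vanishes at $z^*$.

LEMMA 2.1. *If $x^*$ is a regular local solution, there are constants $C\ge2$ and $\delta>0$ such that*

$$\|z-z^*\|\le C\|F_J(z)\|\qquad\text{whenever } \|z-z^*\|\le\delta \text{ and } I_1\subseteq J\subseteq I. \tag{2.2}$$

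PROOF. A null vector $(t,v)$ of the Jacobian $F_J'(z^*)$ satisfies

$$\nabla_x^2L(x^*,u^*)\,t=\sum_{i\in J}v_i\nabla g_i(x^*)^{\mathrm T},\qquad \nabla g_i(x^*)t=0\ \ (i\in J),\qquad v_i=0\ \ (i\notin J).$$

Hence $t^{\mathrm T}\nabla_x^2L(x^*,u^*)t=0$, and $t=0$ by (1.2). Linear independence then gives $v=0$. So $F_J'(z^*)$ is nonsingular. Since $F_J(z)=F_J'(z^*)(z-z^*)+o(\|z-z^*\|)$ and there are only finitely many $J$, the lemma follows. ∎

We reduce $\delta$, if necessary, so that $\delta\le u_i^*/3$ for $i\in I_1$, and so that $g_i(x)\ge g_i(x^*)/2$ for $i\notin I$ and $\|x-x^*\|\le\delta$. The constants $C$ and $\delta$ depend only on the problem and on $x^*$.

## 3. Direct demonstration of the $O(r)$ rate

Let $e_k=\|(x^{(k)},u^{(k)})-(x^*,u^*)\|$. We suppose that

$$e_k\le\delta\quad\text{for all sufficiently large }k. \tag{3.1}$$

This is implied by assumptions (3.2)–(3.3) of [7], which specify what is meant there by taking $r_1$ sufficiently small; see also Lemma A.1 below. It also holds, whatever the value of $r_1$, if the iterates converge to $(x^*,u^*)$.

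THEOREM 3.1. *Let $x^*$ be a regular local solution of an MPP with twice continuously differentiable functions. Let $u^{(0)}>0$ and $c>1$, and let the iterates of the modified method satisfy (3.1). Then there is a constant $\mu_2$ such that, for all large $k$,*

$$\|x^{(k)}-x^*\|\le e_k<\mu_2r_k. \tag{3.2}$$

*If at least one constraint is active at $x^*$, there is also a constant $\mu_1>0$ such that, for all large $k$,*

$$\|x^{(k)}-x^*\|>\mu_1r_k. \tag{3.3}$$

PROOF. All statements below are for sufficiently large $k$. For $i\in I_1$, both $u_i^{(k-1)}$ and $u_i^{(k)}$ lie in $[\tfrac23u_i^*,\tfrac43u_i^*]$, so (1.4b) gives

$$\tfrac12r_k\le g_i(x^{(k)})\le2r_k,\qquad i\in I_1. \tag{3.4}$$

*The upper bound.* Take

$$J=\{i;\ g_i(x^{(k)})\le cC\,r_k\}.$$

Then $I_1\subseteq J$ by (3.4), and $J\subseteq I$ because $r_k\to0$ while the inactive constraints stay bounded away from zero. For $i\notin J$ we have $u_i^*=0$, so (1.4b) gives $u_i^{(k)}\le u_i^{(k-1)}/(cC)\le e_{k-1}/(cC)$. By (1.4a) and Lemma 2.1,

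$$e_k\le C\max\Bigl\{cC\,r_k,\ \frac{e_{k-1}}{cC}\Bigr\},\qquad\text{that is,}\qquad \frac{e_k}{r_k}\le\max\Bigl\{cC^2,\ \frac{e_{k-1}}{r_{k-1}}\Bigr\}. \tag{3.5}$$

By induction $e_k/r_k$ is bounded, which proves (3.2).

*The lower bound.* Put $\gamma_k=\max_{i\in I}g_i(x^{(k)})$. Then $\gamma_k\le\Lambda\|x^{(k)}-x^*\|$, where $\Lambda>0$ is a Lipschitz constant for the constraints near $x^*$. It is therefore enough to bound $\gamma_k/r_k$ away from zero. If $I_1\ne\varnothing$, this is done by (3.4).

There remains the case $I_1=\varnothing$, that is, $u^*=0$. Put $\sigma_k=\|u^{(k)}\|$, so that $0<\sigma_k\le e_k$. For $i\in I$ and $j\notin I$, step $k$ multiplies the ratio $u_j/u_i$ by $g_i(x^{(k)})/g_j(x^{(k)})$, which tends to zero by (3.2). Hence $u_j^{(k)}=o(\sigma_k)$ for $j\notin I$. Lemma 2.1 with $J=\varnothing$ gives $e_k\le C\sigma_k$, and with $J=I$ it gives $\sigma_k\le C\max\{\gamma_k,o(\sigma_k)\}$. Thus

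$$\gamma_k\le\Lambda C\sigma_k,\qquad \sigma_k\le C\gamma_k. \tag{3.6}$$

The largest component of $u^{(k-1)}$ has its index in $I$, and (1.4b) for that index gives $r_k\sigma_{k-1}\le\sigma_k\gamma_k$. By (3.6), $r_k\gamma_{k-1}\le\Lambda C^2\gamma_k^2$. With $a=c/(\Lambda C^2)$ we obtain

$$\frac{\gamma_k}{r_k}\ \ge\ \Bigl(a\,\frac{\gamma_{k-1}}{r_{k-1}}\Bigr)^{1/2}\ \ge\ \min\Bigl\{a,\ \frac{\gamma_{k-1}}{r_{k-1}}\Bigr\},$$

and (3.3) follows by induction. ∎

REMARK 3.1. The condition $I\neq\varnothing$ is present in [7], where Section 3 takes every constraint to be active. It cannot be dropped from (3.3). For $f(x)=x^2$ and $g_1(x)=1-x^2$, every iterate equals $x^*=0$.

## Appendix

We verify (3.1) for small $r_1$ by the usual localization argument for barrier functions [3]. The minimizations must be local, since the MPP may have other solutions. We use the second-order sufficiency theorem [3]: if $x^*$ is a regular local solution, then $f(x)>f(x^*)$ for all feasible $x\ne x^*$ near $x^*$. For a set $B$, write $B^+=\{x\in B;\ g_i(x)>0 \text{ for all } i\}$.

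LEMMA A.1. *Let $x^*$ be a regular local solution. There is a closed ball $B$ centred at $x^*$ such that the following holds for any $u^{(0)}>0$, any $c>1$, and all sufficiently small $r_1$. At each step, $M(\cdot,r_ku^{(k-1)})$ attains its minimum over $B^+$ at an interior point. If each $x^{(k)}$ is such a point, or any other stationary point in $B^+$, then $e_k\le\delta$ for all $k\ge1$.*

PROOF. Let $s>0$, let $x$ be a stationary point of $M(\cdot,s)$, and put $u_i=s_i/g_i(x)$. Then

$$\sum_{i\in I}(u_i-u_i^*)\nabla g_i(x)=\nabla_xL(x,u^*)-\sum_{j\notin I}u_j\nabla g_j(x).$$

As $(x,s)\to(x^*,0)$, the $u_j$ with $j\notin I$ tend to zero, and so does the right-hand side. Linear independence gives $u\to u^*$. We can therefore choose $B$ and $\varepsilon>0$ so that $\|(x,u)-z^*\|\le\delta$ for every stationary point $x\in B^+$ whenever $\|s\|\le\varepsilon$. We also take $B$ so small that $x^*$ is the only minimizer of $f$ on $S\cap B$.

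By compactness there is $b>f(x^*)$ with $f\ge b$ on $S\cap\partial B$. Choose $t$ with $\nabla g_i(x^*)t=1$ for $i\in I$. For small $\tau>0$, the point $y=x^*+\tau t$ lies in $B^+$ and satisfies $f(y)<b$.

Let $G\ge1$ be an upper bound for all the $g_i$ on $B$. On $B^+$ the function $M(x,s)$ tends to $+\infty$ as $\min_i g_i(x)\to0$, so it attains its minimum there. On $B^+\cap\partial B$ it is at least $b-m\|s\|\log G$, whereas $M(y,s)\to f(y)<b$ as $s\to0$. After reducing $\varepsilon$, the minimum is therefore interior whenever $\|s\|\le\varepsilon$.

Finally, take $r_1\max\{\|u^{(0)}\|,\ \|u^*\|+\delta\}\le\varepsilon$. By induction, $\|r_ku^{(k-1)}\|\le\varepsilon$ and $e_k\le\delta$ for every $k\ge1$. ∎

## References

[1] A. R. Conn, N. Gould and Ph. L. Toint, "A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds", *Math. Comp.* 66 (1997), 261–288.

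[2] F. Facchinei, A. Fischer and C. Kanzow, "On the accurate identification of active constraints", *SIAM J. Optim.* 9 (1998), 14–32.

[3] A. V. Fiacco and G. P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques* (Wiley, 1968).

[4] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation", *Math. Programming* 85 (1999), 181–192.

[5] K. Jittorntrum, "Solution point differentiability without strict complementarity in nonlinear programming", *Math. Programming Study* 21 (1984), 127–138.

[6] K. Jittorntrum and M. R. Osborne, "Trajectory analysis and extrapolation in barrier function methods", *J. Austral. Math. Soc. B* 20 (1978), 352–369.

[7] K. Jittorntrum and M. R. Osborne, "A modified barrier function method with improved rate of convergence for degenerate problems", *J. Austral. Math. Soc. B* 21 (1980), 305–329.

[8] M. R. Osborne, "Topics in optimization" (Comp. Sci. Dept., Stanford University, STAN–CS–72–279, 1972).

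[9] S. J. Wright and D. Orban, "Properties of the log-barrier function on degenerate nonlinear programs", *Math. Oper. Res.* 27 (2002), 585–613.
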